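# Testing Symmetric Markov Chains by Counting Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis, Dikkala and Gravin showed that a symmetric Markov chain on $n$ states can be tested for identity to a model chain $Q$, at spectral distance $\varepsilon$, from one trajectory of length $\widetilde O(\mathrm{HitT}_Q\log \mathrm{HitT}_Q+n/\varepsilon)$, where $\mathrm{HitT}_Q$ is the hitting time of $Q$. We give a short, self-contained proof of a stronger statement: length $n\lceil 256/\varepsilon\rceil$ suffices for every $Q$. The tester compares one weighted count of repeated transitions with a threshold, and its analysis uses only first and second moments. We also give a short proof of the matching lower bound. Thus the sample complexity is $\Theta(n/\varepsilon)$, as Daskalakis, Dikkala and Gravin conjectured.

## 1 Introduction

Data collected over time are seldom independent, and a Markov chain is often the simplest reasonable model for them. Checking such a model raises a difficulty that i.i.d. data do not. A row of the transition matrix is sampled only when the chain happens to be in the corresponding state, so the process under test decides which parts of itself are examined.

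Daskalakis, Dikkala and Gravin [DDG18] formalized the question for symmetric chains on $[n]$. A tester knows a model chain $Q$. It sees one trajectory $X_0,\dots,X_m$ of an unknown chain $P$, started from an arbitrary state. With probability at least $2/3$, it must distinguish

$$P=Q\qquad\text{from}\qquad \mathrm{Dist}(P,Q)>\varepsilon. \tag{1}$$

**The Difference Measure.** The distance in (1), which [DDG18] derived from work of Kazakos [Kaz78], is

$$\mathrm{Dist}(P,Q)=1-\rho\Big(\big[\sqrt{P_{ij}Q_{ij}}\,\big]_{i,j\in[n]}\Big),$$

where $\rho$ is the spectral radius. The main theorem of [DDG18] gives an efficient tester for (1) with

$$m=\widetilde O\big(\mathrm{HitT}_Q\log \mathrm{HitT}_Q+n/\varepsilon\big). \tag{2}$$

Here $\mathrm{HitT}_Q$ is the largest expected time that $Q$ takes to get from one state to another, and $\widetilde O$ hides powers of $\log(n/\varepsilon)$. The hitting time appears because their tester waits for samples from every row. The following example suggests that this wait is avoidable.

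**The Two Cliques Example.** Let $Q$ be a walk on two cliques joined by an edge of tiny weight. Its hitting time is enormous, and a trajectory of moderate length sees only one clique. However, if $P$ agrees with $Q$ on either clique, then $\mathrm{Dist}(P,Q)$ is already tiny. So a distant $P$ must differ from $Q$ on both cliques, and the unvisited one is not needed.

**Our Results.** Theorem 4.1 solves (1) with

$$m=n\lceil 256/\varepsilon\rceil$$

and $O(m)$ arithmetic operations. It holds for all symmetric $P$ and $Q$, including reducible and periodic ones, and for every starting state. Our tester differs from that of [DDG18]. It achieves their guarantee (2) with the hitting time and all logarithmic factors removed. Together with their $\Omega(n/\varepsilon)$ lower bound, which we reprove as Theorem 5.1, this confirms the conjecture in their first open question.

The proof of (2) in [DDG18] combines a large deviation bound for return times, a simulation of i.i.d. samples, and the Hellinger identity tester of [DKW18]. That tester in turn uses a preliminary test on light elements and a Poissonized $\chi^2$ test. Our proof needs none of these and invokes no result from distribution testing. It consists of four short lemmas: a Rayleigh quotient bound, a telescoping sum, a computation for one pair of samples, and a variance bound. The main new step is to evaluate the Rayleigh quotient at a vector built from the trajectory's own visit counts.

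**Related Work.** The closest work after [DDG18] is that of Cherapanamjeri and Bartlett [CB19]. They removed the hitting time at the price of a bound $\widetilde O(n/\varepsilon^4)$, and asked whether $n/\varepsilon$ is attainable. Their proof keeps the three ingredients above and adds a decomposition of the state space by sparsest cuts. It was extended to classes of reversible chains in [FW22, WW23]. We know of no earlier proof of an $O(n/\varepsilon)$ bound for all symmetric chains, even up to logarithms.

Testing under a worst-row distance is studied in [WK20] and, through bounds on the time to visit every state $k$ times, in [CDL21]. Estimation without mixing assumptions is studied in [Sar14] for a Hellinger loss weighted by visit counts, and in [BKW26] for the loss $-2\log(1-\mathrm{Dist})$.

Several of our tools are borrowed. Collision testers go back to Goldreich and Ron [GR00]; see [DGPP16] for their optimal analysis. Weighting collisions by inverse model probabilities gives a form of Pearson's statistic with the diagonal removed, as in [ADK15, DKW18]. We expand it by Hoeffding's decomposition [Hoe48]. The Rayleigh quotient was applied to $\mathrm{Dist}$ with the constant vector in [DDG18], and with indicators of sets in [CB19, FW22]. The principle that visit counts have small Dirichlet energy is familiar from Donsker–Varadhan theory [DV75], although we need only an elementary version. The lower bound applies the standard second moment method, as in [Pan08], to essentially the instances of [DDG18].

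**Organization.** Section 2 fixes notation. Section 3 relates $\mathrm{Dist}$ to the rows that a trajectory visits. Section 4 describes and analyzes the tester. Section 5 proves the lower bound, and Section 6 lists open questions.

## 2 Preliminaries

We write $P_i$ for the $i$-th row of a matrix $P$ and $\|v\|$ for the Euclidean norm. We use the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$.

**Definition 1.** For distributions $p,q$ on a finite set,

$$\mathrm d_{\mathrm{TV}}(p,q)=\tfrac12\sum_j|p_j-q_j|,\qquad \mathrm d^2_{\mathrm{Hel}}(p,q)=\tfrac12\sum_j\big(\sqrt{p_j}-\sqrt{q_j}\big)^2.$$

Both quantities lie in $[0,1]$.

### 2.1 Markov Chains

Throughout, $P$ and $Q$ are symmetric stochastic $n\times n$ matrices, and $X_0,\dots,X_m$ is a trajectory of $P$. By conditioning, we may assume that $X_0$ is fixed.

**Definition 2.** The *visit counts* of the trajectory are $N_i=|\{0\le t<m: X_t=i\}|$. The *Dirichlet energy* of $v\in\mathbb R^n$ is

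$$\mathcal E(v)=v^\top(I-P)v=\tfrac12\sum_{i,j}P_{ij}(v_i-v_j)^2 .$$

We generate the trajectory in a standard way [Bil61], which also underlies the reduction in [DDG18]. Draw independent variables $Y_{i,k}\sim P_i$ for all $i\in[n]$ and $k\ge1$. On its $k$-th visit to $i$, the walk moves to $Y_{i,k}$. Each step reads a previously unread variable, so the walk is a Markov chain with transition matrix $P$.

## 3 Distance between Markov Chains along a Trajectory

Let $h_i=\mathrm d^2_{\mathrm{Hel}}(P_i,Q_i)$. The first lemma shows that distant chains have distant rows on average, under any weighting of small energy.

**Lemma 3.1.** *For every $v\in\mathbb R^n$,*

$$\sum_i h_iv_i^2\ \ge\ \tfrac12\,\mathrm{Dist}(P,Q)\,\|v\|^2-\mathcal E(v).$$

*Proof.* The matrix $[\sqrt{P_{ij}Q_{ij}}]$ is symmetric, so its quadratic form at $v$ is at most its spectral radius times $\|v\|^2$. The rows of $Q$ and the columns of $P$ sum to one. Hence

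$$2\,\mathrm{Dist}(P,Q)\|v\|^2\le 2\|v\|^2-2\sum_{i,j}v_iv_j\sqrt{P_{ij}Q_{ij}}=\sum_{i,j}\Big(v_i\sqrt{Q_{ij}}-v_j\sqrt{P_{ij}}\Big)^2 .$$

The expression in parentheses equals $v_i(\sqrt{Q_{ij}}-\sqrt{P_{ij}})+(v_i-v_j)\sqrt{P_{ij}}$. By $(x+y)^2\le2x^2+2y^2$, the last sum is at most $4\sum_ih_iv_i^2+4\mathcal E(v)$. ∎

The second lemma shows that the vector $N$ of visit counts has small energy, however slowly the chain mixes.

**Lemma 3.2.** $\mathbf E[\mathcal E(N)]\le 2m$.

*Proof.* The matrix $L=I-P$ is symmetric and has a nonnegative diagonal, so

$$\mathcal E(N)=\sum_{0\le s,t<m}L_{X_tX_s}\le2\sum_{s=0}^{m-1}\ \sum_{t=s}^{m-1}L_{X_tX_s}.$$

Given $X_s=i$, the inner sum has expectation

$$\sum_{t=s}^{m-1}\big(P^{t-s}(I-P)\big)_{ii}=1-(P^{m-s})_{ii}\le1 .$$

Summing over $s$ proves the lemma. ∎

## 4 Identity Testing of Symmetric Markov Chains

Fix $\varepsilon\in(0,1)$, and set $b=\lceil256/\varepsilon\rceil$ and $m=nb$.

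**Our approach.** For two independent samples $Y,Y'$ from a distribution $p$, the score $\mathbf 1\{Y=Y'\}/q_Y-1$ has mean zero if $p=q$ and positive mean otherwise. We add up such scores over pairs of departures from the same state. The number of departures from a state depends on the samples themselves. To control this dependence, we pair departures only within batches of at most $b$ visits.

**Batches.** For $i\in[n]$ and $u\ge0$, let the *batch* $B_{i,u}$ be the set of times $t<m$ at which the walk makes its $k$-th visit to $i$ for some $ub<k\le(u+1)b$. A batch may be incomplete or empty. We write $s\sim t$ if $s$ and $t$ lie in the same batch.

The batches partition $\{0,\dots,m-1\}$, and the label $(i,u)$ of the batch containing $t$ is determined by $X_0,\dots,X_t$. Moreover, for every trajectory,

$$\#\{\text{nonempty batches}\}=\sum_i\lceil N_i/b\rceil\le m/b+n=2n. \tag{3}$$

> **Algorithm 1: Batched Collision Tester.**
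>
> **Input:** $\varepsilon$, the matrix $Q$, and a trajectory $X_0,\dots,X_m$.
>
> 1. Compute
> $$Z=\sum_{s<t,\ s\sim t}\left(\frac{\mathbf 1\{X_{s+1}=X_{t+1}\}}{Q_{X_tX_{t+1}}}-1\right).$$
> 2. **Accept** if $Z\le 6m$, and **reject** otherwise.

A batch $B$ at state $i$ with $c_j$ departures to $j$ contributes $\sum_{j:c_j\ge2}\binom{c_j}2/Q_{ij}-\binom{|B|}2$ to $Z$. So the algorithm takes $O(m)$ arithmetic operations and lookups in $Q$.

We first study a single score. Its variance can be huge when some ratio $p_j/q_j$ is large. But for $p\ne q$ we only need a lower bound on the score, so the analysis can cap these ratios.

**Lemma 4.1.** *Let $p,q$ be distributions on $[n]$, and let $Y,Y'$ be independent samples from $p$. There are a number $\mu$, a function $f$ and a symmetric function $g$ such that, for all $j,k$ in the support of $p$,*

$$\frac{\mathbf 1\{j=k\}}{q_k}-1\ \ge\ \mu+f(j)+f(k)+g(j,k), \tag{4}$$

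*and*

- *(a) $\mu\ge2\,\mathrm d^2_{\mathrm{Hel}}(p,q)$;*
- *(b) $\mathbf E[f(Y)]=0$ and $\mathbf E[f(Y)^2]\le4\mu$;*
- *(c) $\mathbf E[g(j,Y)]=0$ for each $j$ in the support of $p$, and $\mathbf E[g(Y,Y')^2]\le9n$.*

*If $p=q$, then $\mu=0$, $f=0$, and (4) is an equality.*

*Proof.* Discard all $j$ with $p_j=q_j=0$, and put $r_j=\min\{p_j/q_j,\,3\}$ and $\bar r=\mathbf E[r_Y]$. On the support of $p$, let $\kappa(j,k)=\mathbf 1\{j=k\}\,r_j/p_j$, and define

$$\mu=\bar r-1,\qquad f(j)=r_j-\bar r,\qquad g(j,k)=\kappa(j,k)-r_j-r_k+\bar r .$$

The right side of (4) is then $\kappa(j,k)-1$, so (4) follows from $r_j/p_j\le1/q_j$. If $p=q$, then every $r_j$ equals $1$, which gives the last assertion of the lemma.

Since $\mathbf E[\kappa(j,Y)]=r_j$, we have $\mathbf E[g(j,Y)]=0$. Thus $g(Y,Y')$ is orthogonal to every function of $Y$ alone or of $Y'$ alone, and hence to $\kappa-g$. So $\mathbf E[g^2]\le\mathbf E[\kappa^2]=\sum_jr_j^2\le9n$, which proves (c).

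Finally, $\mu=\sum_jw_j$, where

$$w_j=p_jr_j-2p_j+q_j=\begin{cases}(p_j-q_j)^2/q_j&\text{if }p_j\le3q_j,\\ p_j+q_j&\text{if }p_j>3q_j.\end{cases}$$

In both cases $w_j\ge(\sqrt{p_j}-\sqrt{q_j})^2$, which proves (a). Also, $p_j(r_j-1)^2$ equals $r_jw_j\le3w_j$ in the first case and $4p_j\le4w_j$ in the second. Hence $\mathbf E[f^2]=\mathbf{Var}[r_Y]\le\mathbf E[(r_Y-1)^2]\le4\mu$, which proves (b). ∎

Let $\mu_i,f_i,g_i$ be given by Lemma 4.1 for the rows $p=P_i$ and $q=Q_i$. The fluctuations of $Z$ are controlled by

$$F_{i,u}=\sum_{t\in B_{i,u}}f_i(X_{t+1}),\qquad W=\sum_{i,u}\frac{F_{i,u}^2}{\mu_i},\qquad G=\sum_{s<t,\ s\sim t}g_{X_t}(X_{s+1},X_{t+1}).$$

If $\mu_i=0$, then $F_{i,u}=0$ by (b), so the corresponding terms of $W$ vanish.

**Lemma 4.2.** $\mathbf E[W]\le4m$ *and* $\mathbf E[G^2]\le9m^2$.

*Proof.* By (b), the terms $\mathbf 1\{t\in B_{i,u}\}f_i(X_{t+1})$ have mean zero given $X_0,\dots,X_t$. They are therefore orthogonal, and $\mathbf E[F_{i,u}^2]\le4\mu_i\,\mathbf E|B_{i,u}|$. The batch sizes sum to $m$, so $\mathbf E[W]\le4m$.

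Similarly, write $G=\sum_{t<m}D_t$, where $D_t=\sum_{s<t,\,s\sim t}g_{X_t}(X_{s+1},X_{t+1})$. By (c), $D_t$ has mean zero given $X_0,\dots,X_t$, so $\mathbf E[G^2]=\mathbf E[\sum_tD_t^2]$. Filling up an incomplete batch with the unread variables $Y_{i,k}$ only adds squares to this sum. That is,

$$\sum_{t\in B_{i,u}}D_t^2\le\mathbf 1\{B_{i,u}\ne\emptyset\}\,V_{i,u},\qquad\text{where}\quad V_{i,u}=\sum_{l=1}^b\Big(\sum_{k=1}^{l-1}g_i(Y_{i,ub+k},Y_{i,ub+l})\Big)^2 .$$

Given $Y_{i,ub+l}$, the terms of the inner sum are independent and have mean zero. Hence $\mathbf E[V_{i,u}]\le9n\binom b2$.

The batch $B_{i,u}$ is nonempty exactly when the walk arrives at $i$ for the $(ub+1)$-st time before time $m$. Until that arrival, the walk reads no $Y_{i,k}$ with $k>ub$. So the event $B_{i,u}\neq\emptyset$ is determined by the other variables, and is independent of $V_{i,u}$. By (3),

$$\mathbf E[G^2]\le9n\binom b2\sum_{i,u}\Pr[B_{i,u}\ne\emptyset]\le9n\cdot\frac{b^2}2\cdot2n=9m^2. \qquad ∎$$

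We can now prove the main theorem.

**Theorem 4.1.** *Let $P,Q$ be symmetric Markov chains on $[n]$, let $\varepsilon\in(0,1)$, and let $m=n\lceil256/\varepsilon\rceil$. Run Algorithm 1 on an $m$-step trajectory of $P$ with an arbitrary starting state. If $P=Q$, it accepts with probability at least $3/4$. If $\mathrm{Dist}(P,Q)\ge\varepsilon$, it rejects with probability greater than $2/3$.*

*Proof.* If $P=Q$, then $Z=G$ by Lemma 4.1. Lemma 4.2 gives $\Pr[Z>6m]\le\mathbf E[G^2]/(36m^2)\le1/4$.

Now suppose that $\mathrm{Dist}(P,Q)\ge\varepsilon$. Sum (4) over the pairs in a batch $B_{i,u}$ of size $k\ge1$. Apart from the terms that belong to $G$, the result is

$$\binom k2\mu_i+(k-1)F_{i,u}\ \ge\ \frac{k^2-1}4\,\mu_i-\frac{F_{i,u}^2}{\mu_i},$$

where we used the AM–GM inequality $(k-1)|F_{i,u}|\le(k-1)^2\mu_i/4+F_{i,u}^2/\mu_i$. Put $v_i=\big(\sum_u|B_{i,u}|^2\big)^{1/2}$. Summing over the at most $2n$ nonempty batches, and using $\mu_i\ge2h_i$ and then $h_i\le1$, we get

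$$Z\ \ge\ \frac12\sum_ih_iv_i^2-n-W+G. \tag{5}$$

We apply Lemma 3.1 to this vector $v$. By Cauchy–Schwarz and (3),

$$\|v\|^2=\sum_{i,u}|B_{i,u}|^2\ge\frac{m^2}{2n}=\frac{mb}2\ge\frac{128\,m}{\varepsilon}.$$

To bound its energy, note that $v_i=\varphi(N_i)$, where $\varphi(x)$ is the Euclidean norm of $(b,\dots,b,\ x\bmod b,\ 0,\dots)$ with $\lfloor x/b\rfloor$ copies of $b$. Increasing $x$ by one raises a single coordinate by one, so $\varphi$ is $1$-Lipschitz. Thus $|v_i-v_j|\le|N_i-N_j|$ for all $i,j$, and so $\mathcal E(v)\le\mathcal E(N)$.

Lemma 3.1 now gives $\sum_ih_iv_i^2\ge64m-\mathcal E(N)$. Since $n\le m$, inequality (5) yields

$$Z\ge31m-R,\qquad\text{where}\quad R=\tfrac12\mathcal E(N)+W+|G|\ge0 .$$

By Lemmas 3.2 and 4.2, $\mathbf E[R]\le m+4m+3m=8m$. The algorithm accepts only if $R\ge25m$. By Markov's inequality, this has probability at most $8/25<1/3$. ∎

## 5 A Matching Lower Bound for Identity Testing

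This section is independent of Sections 3 and 4. We use the hard instances of [DDG18], modified to allow transitions within a pair of twin states. One second moment computation replaces their analysis of two-way and three-way collisions.

**Theorem 5.1.** *Let $n$ be even, let $0<\varepsilon\le1/8$, and let $Q$ be the chain with all entries equal to $1/n$. No tester solves (1) with probability at least $2/3$ from a trajectory of $m\le n/(200\varepsilon)$ steps.*

*Proof.* Put $k=n/2$ and $\eta=\sqrt{8\varepsilon}$, and identify the states with pairs $(a,\sigma)\in[k]\times\{\pm1\}$. Choose an independent uniform sign $z_e$ for each unordered pair $e=\{a,a'\}$, allowing $a=a'$. Define the symmetric chain

$$P^z_{(a,\sigma),(a',\sigma')}=\frac{1+\eta\,z_{\{a,a'\}}\,\sigma\sigma'}{n}.$$

Every row of the entrywise geometric mean of $P^z$ and $Q$ sums to $\lambda=(\sqrt{1+\eta}+\sqrt{1-\eta})/2$, so $\lambda$ is its spectral radius. Since

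$$\lambda^2=\tfrac12\big(1+\sqrt{1-\eta^2}\big)\le1-2\varepsilon<(1-\varepsilon)^2,$$

we have $\mathrm{Dist}(P^z,Q)>\varepsilon$ for every $z$. Fix a starting state, and let $\Delta$ be the total variation distance between the trajectory law of $Q$ and the average over $z$ of the trajectory laws of $P^z$. A successful tester would force $\Delta\ge1/3$.

Write $X_t=(A_t,\sigma_t)$, $e_t=\{A_t,A_{t+1}\}$ and $\xi_t=\sigma_t\sigma_{t+1}$. Under each of these chains, $A=(A_1,\dots,A_m)$ is uniform on $[k]^m$. Given $A$, the signs $\xi_t$ are independent, with mean $0$ under $Q$ and mean $\eta z_{e_t}$ under $P^z$. The likelihood ratio of the averaged law to that of $Q$ is therefore $\Lambda=\mathbf E_z\prod_{t<m}(1+\eta z_{e_t}\xi_t)$.

Let $c_e=|\{t<m:e_t=e\}|$ and $C=\sum_e\binom{c_e}2$. With $z'$ an independent copy of $z$,

$$\mathbf E_Q[\Lambda^2\mid A]=\mathbf E_{z,z'}\prod_e(1+\eta^2z_ez'_e)^{c_e}=\prod_e\sum_{l\ge0}\binom{c_e}{2l}\eta^{4l}\le\exp(\eta^4C),$$

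because $\binom c{2l}\le\binom c2^l/l!$. By Cauchy–Schwarz, the total variation distance given $A$ is at most

$$\min\Big\{1,\ \tfrac12\sqrt{\exp(\eta^4C)-1}\Big\}\le\eta^2\sqrt C,$$

where we used $e^x-1\le2x$ for $0\le x\le1$. Averaging over $A$ gives $\Delta\le\eta^2\sqrt{\mathbf E[C]}$.

For $s<t$, the event $e_s=e_t$ has probability $1/k$ if $t=s+1$, and at most $2/k^2$ otherwise. So $\mathbf E[C]\le m/k+m^2/k^2$. Since $m/k\le1/(100\varepsilon)$, we conclude that

$$\Delta\le8\sqrt{\varepsilon/100+10^{-4}}<0.3<1/3. \qquad ∎$$

## 6 Open Questions

1. The upper bound uses symmetry only through the energy estimates of Section 3. Does length $O(n/\varepsilon)$ suffice for arbitrary chains on $n$ states?
2. Theorem 4.1 holds from every starting state, so a majority vote over consecutive segments achieves error probability $\delta$ with length $O\big((n/\varepsilon)\log(1/\delta)\big)$. What is the optimal dependence on $\delta$?
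3. Can visit counts play the same role in the two-sample problem posed in [DDG18], where both chains are unknown and the two trajectories may visit different states?
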